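\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\gT}{\gamma_{BT}}
\newcommand{\gG}{\gamma_{BG}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\one}{\mathbf 1}

\title{Minimax Rates and Iterated Thresholding\\
for Grouped Linear Models with Given Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a high dimensional linear model with grouped regressors, where
sparsity is measured by an $\ell_1$ norm inside the groups and an $\ell_q$
quasi-norm, $0<q\le1$, across them. Mougeot, Picard and Tribouley bounded the
risk of their GR-LOL algorithm in terms of the largest group size $t^*$ and of
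two coherence indices. We show that $t^*$ can be replaced by
$(t^*)^{(2-2q)/(2-q)}$, that the exponent $2-q$ of the coherence term can be
raised to $(2-q)/q$, and that their restriction on the coherence can be
removed. Our estimator runs in polynomial time and uses neither $q$ nor the
radius of the ball. For groups of equal size we obtain the minimax rate in high
dimension. For arbitrary sizes, our upper and lower bounds differ only by
numerical factors on the risk and on the coherence indices. We also prove that
the best coherence exponent attainable with $L$ passes of leader selection is
$(2-q)(1-(1-q)^L)/q$. In particular, no tuning of GR-LOL improves on $2-q$.
\end{abstract}

\section{Introduction}

We observe a vector $Y\in\R^n$ which follows the linear model
\begin{equation}\label{model}
Y=X\beta+W .
\end{equation}
Here $W$ is a Gaussian noise, and $X$ is a deterministic matrix whose number $k$
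of columns may greatly exceed $n$. The columns are divided into $p$ groups of
size at most $t^*$. The goal is to estimate $\beta$ in squared Euclidean loss,
knowing that the $\ell_1$ norms of its groups form a sequence bounded in
$\ell_q$, with $0<q\le1$.

Without groups, the minimax rates over $\ell_q$ balls go back to \citet{DJ} for
orthogonal designs and to \citet{RWY} for regression. The group Lasso of
\citet{YL} was analyzed by \citet{LPGT}, and block recovery by \citet{EM} and
\citet{EKB}. More recent work treats vectors which are sparse both across and
inside the groups. For exactly sparse vectors, optimal or nearly optimal rates
are given by \citet{CZZ}, \citet{LZYslope} and \citet{ZLLY}, under
irrepresentability, restricted eigenvalue or restricted isometry conditions.
Mixed-norm balls with groups of equal size are studied in the sequence model by
\citet{LZY}, and their entropy numbers by \citet{EN} and \citet{MU}.

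\citet{MPT} took another point of view. They describe the design by two numbers
that are easy to compute, a coherence $\gT$ between tasks and a coherence $\gG$
between groups. Suppose that the columns have norm $\sqrt n$ and that
$t^*\gT+\gG$ is bounded by a constant smaller than one. Under a growth condition
on $p$, their main theorem states that their GR-LOL estimator, tuned with the
radius of the ball, satisfies
\begin{equation}\label{old}
E\|\hat\beta-\beta\|_2^2\le C\left[\Big(\frac{t^*\vee\log p}{n}\Big)^{1-q/2}
+\big(t^*\gT+\gG\big)^{2-q}\right].
\end{equation}
We ask what can be guaranteed at best from these two numbers, and answer in
three parts.

$\bullet$ {\bf A faster rate.} We construct an adaptive, polynomial time
estimator which satisfies, whatever the coherence and the dimension,
\begin{equation}\label{new}
E\|\hat\beta-\beta\|_2^2\le C\left[\Big(\frac{t^*_q\vee\log ek}{n}\Big)^{1-q/2}
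+\big(t^*_q\gT+\gG\big)^{(2-q)/q}\right],
\qquad t_q^*=(t^*)^{\frac{2-2q}{2-q}}.
\end{equation}
Both terms of \eqref{old} are improved by polynomial factors. The bound
\eqref{new} is a consequence of a finer one which involves all the group sizes.

$\bullet$ {\bf Minimaxity.} The noise term of the finer bound is optimal for
every design and every partition. Its coherence term is attained by explicit
designs, up to a numerical factor on the two indices. For equal groups in high
dimension, this determines the minimax rate as a function of all the parameters.

$\bullet$ {\bf Number of passes.} GR-LOL selects its leaders once. We find the
optimal coherence exponent for procedures that select leaders $L$ times. It
equals $2-q$ for $L=1$ and tends to $(2-q)/q$ as $L$ grows. For $q<1$, a change
of algorithm is therefore necessary to obtain \eqref{new}.

Section~\ref{sec:model} sets out the assumptions and Section~\ref{sec:algo} the
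procedure. The upper and lower bounds are in Section~\ref{sec:results}, and the
role of the number of passes is the subject of Section~\ref{sec:boost}. The
theorems are proved in Section~\ref{sec:proofs} and the auxiliary results in the
Appendix.

\section{Model assumptions and examples}\label{sec:model}

For $u\in\R^k$ and $S\subset\{1,\dots,k\}$, the vector $u_S\in\R^k$ equals $u$ on
$S$ and zero elsewhere. The letters $c,C$ stand for positive numerical
constants, and $c_q,C_q$ for positive constants depending only on $q$.

\subsection{Grouping}
The indices are partitioned into groups $\G_1,\dots,\G_p$ of sizes
$t^*=t_1\ge\dots\ge t_p\ge1$. The partition may depend on $X$ but not on $W$. The
$t$-th element of $\G_j$ is written $\ell=(j,t)$, and $t$ is called its task. We
write $n_G(S)$ for the number of groups met by a set $S$.

\subsection{Assumptions}
\subsubsection{Conditions on the predictors}
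Let $n_\ell$ be the squared norm of the $\ell$-th column of $X$. As in
\citet{MPT}, the ratios $n_\ell/v_n$ are assumed to stay between two positive
constants, for some number $v_n$. Let $\tilde X$ be the matrix $X$ with columns
scaled to unit norm, let $\Gamma=\tilde X^t\tilde X$, and put
$\theta_\ell=(n_\ell/v_n)^{1/2}\beta_\ell$. The losses on $\beta$ and on $\theta$
are equivalent, so all results are stated for $\theta$.

The coherence indices are
\[
\gT=\max_{j,j',\ t\ne t'}|\Gamma_{(j,t)(j',t')}|,\qquad
\gG=\max_{j\ne j',\ t}|\Gamma_{(j,t)(j',t)}|,
\]
an empty maximum being zero. Following \citet{MPT}, we attach to each set $S$ the
number
\[
\tau(S)=|S|\,\gT+n_G(S)\,\gG .
\]
We do not impose their condition $t^*\gT+\gG<1$.

\subsubsection{Conditions on the parameter and on the noise}
For $0<q\le1$ and $M>0$, the parameter set is
\[
\Theta(q,M)=\Big\{\theta\in\R^k:\ \sum_{j=1}^p\|\theta_{\G_j}\|_1^q\le M^q\Big\}.
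\]
The noise $W$ has law $\mathcal N(0,\sigma^2I_n)$, with $\sigma>0$ known. With
$\eps=\sigma/\sqrt{v_n}$, the correlations between $Y$ and the regressors are
\begin{equation}\label{R}
R=v_n^{-1/2}\tilde X^tY=\Gamma\theta+\eps\zeta,\qquad
\zeta\sim\mathcal N(0,\Gamma).
\end{equation}

\subsection{Specific models}
In the \emph{no-group case} all groups are singletons. Then $p=k$, $\gT=0$, and
$\gG$ is the usual coherence. In the \emph{multi-task case}, $X$ is block
diagonal with $T$ blocks of size $n_0\times p$, and $\G_j$ collects the $j$-th
column of each block. Then $t_j=T$, $v_n=n_0$ and $\gT=0$.

\section{ILS: Iterated Leader Selection}\label{sec:algo}

Put $H(s,d)=s\log(ed/s)$ for $1\le s\le d$, and $H(0,d)=0$. The complexity of a
set $S$ is
\[
\pen(S)=H(n_G(S),p)+\sum_{j=1}^pH(|S\cap\G_j|,t_j).
\]
The procedure uses budgets $\nu_1,\nu_2,\ldots\in(0,1/16]$ and starts from
$\hat\theta^0=0$. Pass $i$ has three steps.
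\begin{description}
\item[Correct the correlations.] Compute $z=R-(\Gamma-I)\hat\theta^{i-1}$.
\item[Select the leaders.] Find a set $\hat S_i$ maximizing
$\|z_S\|_2^2-40\,\eps^2\pen(S)$ subject to $\tau(S)\le\nu_i$. Ties are broken by
a fixed rule.
\item[Threshold.] Set $\hat\theta^i=z_{\hat S_i}$.
\end{description}
Unlike in GR-LOL, the leaders may fill only part of a group. The \emph{default
estimator} $\hat\theta^*$ uses $\nu_i=1/16$ for all $i$ and stops after
$\hat L=\lceil\log_2(2+\|R\|_2/\eps)\rceil$ passes.

The selection step is solved exactly by dynamic programming. Let $f_j(r)$ be the
sum of the $r$ largest $z_\ell^2$ in $\G_j$, minus $40\eps^2H(r,t_j)$. Start from
$F_0(0,0)=0$, with the value $-\infty$ for the other entries of $F_0$ and for
negative arguments, and compute
\[
F_j(m,g)=F_{j-1}(m,g)\vee\max_{1\le r\le t_j}\{F_{j-1}(m-r,g-1)+f_j(r)\}.
\]
It remains to maximize $F_p(m,g)-40\eps^2H(g,p)$ subject to $m\gT+g\gG\le\nu_i$.
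Admissible sets index linearly independent columns (Lemma~\ref{lem:coh}), so
only $m,g\le n\wedge k$ matter. A pass therefore costs $O(nk^2)$ operations,
which is the cost of forming $\Gamma$.

The ingredients of ILS are known. It is an iterative hard thresholding
\citep{BD} on a structured family of supports \citep{BCDH}. Its penalty is of the
type of \citet{BM}, and a two-level penalty was used in the sequence model by
\citet{AG}. Group projections by dynamic programming appear in \citet{BBCKS}.

\section{Results}\label{sec:results}

\subsection{Rates of convergence}
The rate is the sum of a noise term and a coherence term. For $0<r\le1$, let
\[
\rho_r(x,d)=\max_{s=1,\dots,d}\ \min\{x^2s^{1-2/r},\ \eps^2H(s,d)\}.
\]
This is the classical rate on the $\ell_r$ ball of radius $x$ in $\R^d$. The
noise term is
\begin{equation}\label{Psi}
\Psi=\rho_q(M,p)+\max\Big\{\sum_{j=1}^p\rho_1(x_j,t_j):\ x_j\ge0,\
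\sum_{j=1}^px_j^q\le M^q\Big\}.
\end{equation}
Note that $\Psi\ge\eps^2$ when $M\ge\eps$.

For $m\le k$, let $I_m$ consist of the first $m$ indices $(j,t)$ in lexicographic
order, so that the largest groups are filled first. Put
$\varphi(m)=(\sum_j|I_m\cap\G_j|^q)^{1/q}$. The coherence term is given, for
$a,b\ge0$, by
\begin{equation}\label{Delta}
\Delta(a,b)=\frac m{\varphi(m)^2}+g^{1-2/q},\qquad
m=\lceil1/a\rceil,\quad g=\lceil1/b\rceil .
\end{equation}
Here $1/0=\infty$. The first summand is taken to be zero if $m>k$, and the second
one if $g>p$.

Finally, we define a seminorm $N$ and an oracle risk $Q_\nu$ by
\begin{gather*}
N(u)^2=\gT\|u\|_1^2+\gG\|u\|_G^2,\qquad\text{where }\
\|u\|_G=\sum_{j=1}^p\|u_{\G_j}\|_2,\\
Q_\nu(\theta)=\min_{S:\ \tau(S)\le\nu}
\big\{\eps^2\pen(S)+\|\theta_{S^c}\|_2^2+\nu^{-1}N(\theta_{S^c})^2\big\}.
\end{gather*}

\begin{theorem}\label{th:upper}
For every design, every partition and every $\theta\in\R^k$,
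\begin{equation}\label{oracle}
E\|\hat\theta^*-\theta\|_2^2\le C\,\big[Q_{1/16}(\theta)+\eps^2\big].
\end{equation}
Moreover, for all $q\in(0,1]$ and $M\ge\eps$,
\begin{equation}\label{upper}
\sup_{\theta\in\Theta(q,M)}E\|\hat\theta^*-\theta\|_2^2
\le C\,\big[\Psi+M^2\Delta(32\gT,32\gG)\big].
\end{equation}
\end{theorem}

The next proposition evaluates the two terms. Its first part turns
\eqref{upper} into \eqref{new}.

\begin{proposition}\label{prop:eval}
Let $t_q^*=(t^*)^{(2-2q)/(2-q)}$.
\begin{enumerate}
\item[(a)] For every partition and all $a,b\ge0$,
\[
\Psi\le C_qM^q\big[\eps^2(t_q^*\vee\log ek)\big]^{1-q/2},\qquad
\Delta(a,b)\le b^{(2-q)/q}+\min\{a,(t_q^*a)^{(2-q)/q}\}.
\]
\item[(b)] Suppose that all groups have size $T$. The first inequality can be
reversed, up to a factor $c_q$, if
$T\vee\sqrt{\log ep}\le M/\eps\le p^{1/(2q)}$. So can the second, if
$a\in\{0\}\cup[1/k,1]$ and $b\in\{0\}\cup[1/p,1]$.
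\item[(c)] For any partition, let $q<1$ and $M\ge\eps t^*$, and let $J\le p$ be
the largest integer with $\sum_{j\le J}(\eps t_j)^q\le M^q$. The second summand
of \eqref{Psi} lies between $\eps^2\sum_{j\le J}t_j$ and
$C_q\eps^2\sum_{j\le J}t_j$.
\end{enumerate}
\end{proposition}

\subsection{Comments}
\begin{description}
\item[Effective group size] We have $t_q^*\le t^*$ and
$\log ek\le C(t^*\vee\log p)$. Hence, up to a constant, \eqref{new} is never
larger than \eqref{old} under the hypotheses of the latter. The grouping rules
of \citet{MPT} aim at $t^*\le\log p$ and $t^*\gT\le\gG$. It is now enough to ask
this of $t_q^*$, which equals $(t^*)^{2/3}$ for $q=1/2$.
\item[Unequal groups] The bound \eqref{upper} can be much smaller than
\eqref{new}. Take $q<1$, one group of size $T\le M/\eps$ and $p-1$ singletons.
By part (c), the second summand of $\Psi$ is at most
$C_q(\eps^2T+M^q\eps^{2-q})$, whereas part (a) charges $M^q\eps^{2-q}T^{1-q}$.
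\end{description}

\subsection{The no-group and multi-task cases}
Fix $M$ and $\sigma$. In the no-group case, \eqref{new} reads
$(\log(ek)/n)^{1-q/2}+\gG^{(2-q)/q}$. We claim no novelty for this particular
upper bound: its coherence term is what stable recovery bounds \citep{CRT,BD}
give at a sparsity of order $1/\gG$.

In the multi-task case the rate is
\[
\Big(\frac{T^{(2-2q)/(2-q)}\vee\log(epT)}{n_0}\Big)^{1-q/2}+\gG^{(2-q)/q}.
\]
For $q<1$, the contribution of the number of tasks vanishes as soon as
$T=o(n_0^{(2-q)/(2-2q)})$. The bound for GR-LOL requires $T=o(n_0)$.

\subsection{Minimaxity and comparisons}
Let $\mathcal R(X)=\inf_{\hat\theta}\sup_{\theta\in\Theta(q,M)}
E\|\hat\theta-\theta\|_2^2$, where the infimum is over all estimators.

\begin{theorem}\label{th:lower}
Fix a partition, $q\in(0,1]$ and $M,\eps>0$.
\begin{enumerate}
\item[(i)] Every design satisfies $\mathcal R(X)\ge c\,\Psi$.
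\item[(ii)] Let $a,b\in[0,1]$, and assume that $a\le b$ or that $t_p\ge2$. There
is a design with $\gT\le a$ and $\gG\le b$ such that
$\mathcal R(X)\ge c\,[\Psi+M^2\Delta(a/4,b/4)]$.
\end{enumerate}
\end{theorem}

By (i), ILS is minimax up to a numerical constant on each design for which
$\Psi$ dominates in \eqref{upper}. The design in (ii) is obtained from any design
with $\gT\le a$, $\gG\le b$ by changing some columns and adding at most
$\lceil4/a\rceil$ or $\lceil4/b\rceil$ rows. It can thus be chosen with $n\ll k$
when, for instance, $a$ and $b$ are large multiples of $\sqrt{\log k/n}$.

Suppose that all groups have size $T$, that
$T\vee\sqrt{\log ep}\le M/\eps\le p^{1/(2q)}$, and that $a\in\{0\}\cup[4/k,1]$ and
$b\in\{0\}\cup[4/p,1]$, with $a=0$ if $T=1$. The two theorems and
Proposition~\ref{prop:eval} give
\begin{equation}\label{exact}
\sup_{X:\ \gT\le a,\ \gG\le b}\mathcal R(X)\asymp
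M^q\big[\eps^2(t_q^*\vee\log ep)\big]^{1-q/2}
+M^2\Big[b^{\frac{2-q}q}+\min\big\{a,(t_q^*a)^{\frac{2-q}q}\big\}\Big].
\end{equation}
The constants depend only on $q$, and the number of rows is free in the
supremum. For general partitions, the two theorems still differ by a factor
$128$ in the arguments of $\Delta$. This matters where $\Delta$ varies abruptly,
for instance when $p$ is of order $1/b$.

\begin{description}
\item[Lasso and group Lasso] Guarantees based on the usual coherence only see
$\gT\vee\gG$, so they cannot beat \eqref{exact} with $a=b=\gT\vee\gG$.
Guarantees for the group Lasso and for block recovery only see the Euclidean
norms of the groups, and lead to $T$ in place of $t_q^*$. Take for example
$q=1/2$, $M=\sigma=1$, $p=v_n=n$, $T=n^{1/4}$, $\gT=n^{-3/8}$ and $\gG=n^{-1/4}$.
The orders are
\begin{center}
\begin{tabular}{cccc}
GR-LOL bound & usual coherence only & $T$ in place of $t_q^*$ & ILS (minimax)\\
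\hline
$n^{-3/16}$ & $n^{-1/4}$ & $n^{-3/8}$ & $n^{-5/8}$
\end{tabular}
\end{center}
\item[Double sparsity] The bounds of \citet{CZZ}, \citet{LZYslope} and
\citet{ZLLY} concern exactly sparse vectors, and designs that are well
conditioned at the true sparsity. For random designs they allow larger supports
than coherence does. They do not quantify the loss of identifiability measured
by $\Delta$. Theorem~3 of \citet{LZY} treats mixed-norm balls for orthogonal
designs and equal groups. For the inner $\ell_1$ norm its hypotheses force
$M/\eps$ to be at most of order $T$, while the factor $t_q^*$ arises for
$M/\eps\ge T$. For equal groups, $\Psi$ is the statistical counterpart of the
entropy estimates of \citet{EN} and \citet{MU}, which we do not use.
\end{description}

\section{Boosting the rates by iterating}\label{sec:boost}

\subsection{Procedures with $L$ passes}
An \emph{$(L,K)$-procedure} is a possibly randomized estimator of the following
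kind. It knows the partition, $q$, $M$, $\eps$, $\gT$ and $\gG$, and it observes
$R$. For $i=1,\dots,L-1$, it selects a set $J_i$ of at most $K$ groups, using all
that it has seen so far, and reads the complete columns of $\Gamma$ indexed by
these groups. It then selects a last set $J_L$ of at most $K$ groups, reads their
Gram matrix, and returns an arbitrary function of this information.

When $\gG>0$ and $K=\lceil1/\gG\rceil$, the estimator $\hat\theta^L$ is an
$(L,K)$-procedure. GR-LOL selects at most $K$ groups from $R$, regresses on them
and thresholds. It is thus a $(1,K)$-procedure, whatever its two thresholds.

\subsection{The optimal exponent}
\begin{theorem}\label{th:pass}
Let $q\in(0,1]$, $M\ge\eps$, $L\ge1$ and
\[
e_L=\frac{2-q}q\,\big(1-(1-q)^L\big).
\]
\begin{enumerate}
\item[(i)] Assume that $t_q^*\gT+\gG\le\omega$ for some $\omega\in(0,1]$, and run
ILS with $\nu_i=\omega^{(1-q)^i}/16$. Then
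\[
\sup_{\theta\in\Theta(q,M)}E\|\hat\theta^L-\theta\|_2^2
\le C\,\Psi+C_qM^2\omega^{e_L}.
\]
\item[(ii)] Let $b\in(0,1]$, $K\ge1$ and $p\ge7KL/b$. For every $(L,K)$-procedure
$\hat\theta$, there is a design with $\gT=0$ and $\gG=b$ such that
\[
\sup_{\theta\in\Theta(q,M)}E\|\hat\theta-\theta\|_2^2\ge c\,\Psi+c_qM^2b^{e_L}.
\]
\end{enumerate}
\end{theorem}

Since $e_1=2-q$, one pass of ILS already gives \eqref{old} with $t_q^*$ in place
of $t^*$ (and $\log ek$ in place of $\log p$). By (ii), GR-LOL cannot have a
better exponent.

The two parts match on the class of designs with $t_q^*\gT\le\gG=b$. This
condition holds in the no-group and multi-task cases. We do not claim that (i)
is sharp in $t^*$ outside this class, and the designs built for (ii) have
$n\ge k$ rows.

The constants do not depend on $L$. Hence, on this class, if $q<1$ and
$\Psi\le M^2b^{(2-q)/q}$, the number of passes which is necessary and sufficient
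to reach the minimax rate is
\[
\frac{\log\log(1/b)}{|\log(1-q)|}+O(1)\qquad\text{as }b\to0,
\]
provided that $p$ is as large as in (ii).

Thresholds that vary along the iterations have been used for exactly sparse
vectors, for instance by \citet{Mal} and \citet{Nda}. The proof of (ii) adapts
the tridiagonal construction used for lower bounds in convex optimization
\citep{Nes}, hidden at random as in \citet{WS}. The exponent $e_L$ comes from the
growth of the layers that the coherence and the $\ell_q$ constraint allow.

\section{Proofs}\label{sec:proofs}
The lemmas and propositions stated in this section are proved in the Appendix.

\subsection{Coherence and approximation properties}
\begin{lemma}\label{lem:coh}
For all $u,v\in\R^k$, we have $|u^t(\Gamma-I)v|\le N(u)N(v)$. If $u$ is supported
on $S$, then $N(u)^2\le\tau(S)\|u\|_2^2$.
\end{lemma}
This is a bilinear version of Lemma~1 of \citet{MPT}. The next lemma explains
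the role of $\varphi$, which is known in nonlinear approximation as a lower
democracy function.

\begin{lemma}\label{lem:tail}
Let $\theta\in\Theta(q,M)$ and $1\le m\le k$. If $S$ indexes the $m-1$ largest
$|\theta_\ell|$, then
\[
\|\theta_{S^c}\|_1\le\frac{Mm}{\varphi(m)},\qquad
\|\theta_{S^c}\|_2^2\le\frac{M^2m}{\varphi(m)^2}.
\]
\end{lemma}

\begin{proposition}\label{prop:approx}
If $\nu>0$, $\gT\vee\gG\le16\nu$ and $\theta\in\Theta(q,M)$, then
\[
Q_\nu(\theta)\le C\,\big[\Psi+M^2\Delta(2\gT/\nu,2\gG/\nu)\big].
\]
\end{proposition}

\subsection{Behavior of one pass}
One random variable controls the noise in all the passes.
\begin{lemma}\label{lem:noise}
The variable $V=\max_{\tau(S)\le1}\{\|\zeta_S\|_2^2-20\,\pen(S)\}$ is
nonnegative, and $EV\le6$.
\end{lemma}

Errors are measured in the norm
$\|h\|_{[\nu]}=\max\{\|h\|_2,\ N(h)/\sqrt{2\nu}\}$. By Lemma~\ref{lem:coh}, it
equals $\|h\|_2$ when $h$ is supported on a set $S$ with $\tau(S)\le2\nu$.

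\begin{proposition}\label{prop:pass}
Take any $\nu_0>0$ and put $E_i=\|\hat\theta^i-\theta\|_{[\nu_i]}$. For every
realization of the noise and every $i\ge1$,
\[
E_i\le8\sqrt{\nu_i\nu_{i-1}}\;E_{i-1}+18\sqrt{Q_{\nu_i}(\theta)}+2\eps\sqrt V .
\]
\end{proposition}

\subsection{Proof of Theorem \ref{th:upper}}
Take $\nu_0=1/16$ and $F=18\sqrt{Q_{1/16}(\theta)}+2\eps\sqrt V$.
Proposition~\ref{prop:pass} gives $E_i\le E_{i-1}/2+F$. Hence
$E_L\le2^{-L}E_0+2F$ for all $L$ at once. Since $\hat\theta^1=R_{\hat S_1}$, we
also have
\[
E_0\le E_1+\|\hat\theta^1\|_{[1/16]}\le E_0/2+F+\|R\|_2,
\]
that is, $E_0\le2F+2\|R\|_2$. As $2^{\hat L}\ge2+\|R\|_2/\eps$, it follows that
$\|\hat\theta^*-\theta\|_2\le3F+2\eps$. Squaring and using Lemma~\ref{lem:noise}
gives \eqref{oracle}.

The coherence indices never exceed one, so Proposition~\ref{prop:approx} applies
with $\nu=1/16$. Together with $\eps^2\le\Psi$, it gives \eqref{upper}. \qed

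\subsection{Proof of Theorem \ref{th:lower}}
\subsubsection{The noise term}
The following lemma holds for every design. For exactly sparse vectors, lower
bounds with this feature appear in \citet{CD}.

\begin{lemma}\label{lem:spike}
Let $B_1,B_2,\dots$ be disjoint nonempty sets of indices, and let
$h_i^2\le\frac12\eps^2\log(2|B_i|)$. Independently in each $B_i$, set one
uniformly chosen coordinate of $\theta$ to $\pm h_i$, with a uniform sign. Set all
other coordinates to zero. Under this prior, every estimator satisfies
$E\|\hat\theta-\theta\|_2^2\ge\frac1{13}\sum_ih_i^2$.
\end{lemma}

Consider a set of $d$ indices, an exponent $r$ and a radius $x$. Let $s$ attain
the maximum in $\rho_r(x,d)$. Form $s$ disjoint blocks of size
$\lfloor d/s\rfloor$, and give them the common height $h$ defined by
\[
h^2=\min\big\{x^2s^{-2/r},\ \tfrac12\eps^2\log(2\lfloor d/s\rfloor)\big\}.
\]
The resulting vectors have $\ell_r$ quasi-norm at most $x$. Since
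$\log(ed/s)\le1+\log(2\lfloor d/s\rfloor)\le\frac52\log(2\lfloor d/s\rfloor)$, we
have $sh^2\ge\rho_r(x,d)/5$.

We use this construction twice. For the first prior, we apply it to
$\{(j,1):j\le p\}$ with $r=q$ and $x=M$. For the second, we apply it to all the
groups at once, with $r=1$ and the radii $x_j$ that attain the maximum in
\eqref{Psi}. Both priors are supported on $\Theta(q,M)$. By
Lemma~\ref{lem:spike}, $65\,\mathcal R(X)$ is at least each summand of $\Psi$.
This proves (i).

\subsubsection{The coherence term}\label{sec:kernel}
In view of (i), it suffices to find one design for each nonzero summand of
$\Delta(a/4,b/4)$. Start from any design with $\gT\le a$ and $\gG\le b$, for
instance an orthogonal one.

Suppose that $m=\lceil4/a\rceil\le k$, and note that $m\ge4$. We split $I_m$ into
two sets $S',S''$ with $|S'|\ge|S''|\ge m/4$. If $a\le b$, any such split will do.
Otherwise $t_p\ge2$, and we let $S'$ and $S''$ consist of the odd and of the even
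tasks. At most one group meets $I_m$ in a single index, so
$|S''|\ge(m-1)/3\ge m/4$.

Put $u=\one_{S'}/\sqrt{|S'|}$ and $v=\one_{S''}/\sqrt{|S''|}$. On $\R^{I_m}$, the
matrix $I-uv^t-vu^t$ is positive semidefinite, has unit diagonal, and annihilates
$u+v$. Its nonzero off-diagonal entries link $S'$ to $S''$ and have modulus at
most $4/m\le a$. Add $m$ zero rows to $\tilde X$, and replace the columns indexed
by $I_m$ with vectors that are supported on the new rows and have this Gram
matrix. We still have $\gT\le a$ and $\gG\le b$.

The vector $h=M\varphi(m)^{-1}|S''|^{1/2}(u+v)$ is supported on $I_m$, and its
entries are at most $M/\varphi(m)$. Thus $\pm h\in\Theta(q,M)$. Since
$\tilde Xh=0$, the law of $Y$ is the same under $h$ and $-h$. Therefore
\[
\mathcal R(X)\ge\|h\|_2^2\ge\frac{M^2m}{2\varphi(m)^2}.
\]

If $g=\lceil4/b\rceil\le p$, we do the same on $\{(j,1):j\le g\}$, with a balanced
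split and with $g^{1/q}$ in place of $\varphi(m)$. The new correlations lie within
one task and have modulus at most $b$. We obtain
$\mathcal R(X)\ge M^2g^{1-2/q}/2$. \qed

\subsection{Proof of Theorem \ref{th:pass}}
\subsubsection{The upper bound}
Put $w_0=\omega$ and $w_i=w_{i-1}^{1-q}$. Then $\nu_i=w_i/16$ for $i\ge1$, and we
take $\nu_0=w_0/16$. Let $\delta_i=(\omega/w_i)^{(2-q)/(2q)}$. We have
$\delta_0=1$, $\delta_i^2=\omega^{e_i}$ and
\[
8\sqrt{\nu_i\nu_{i-1}}=\tfrac12\,w_{i-1}^{1-q/2}
=\frac{\delta_i}{2\delta_{i-1}}\le\frac12 .
\]
As $\gT\vee\gG\le\omega\le16\nu_i$, Propositions~\ref{prop:approx}
and~\ref{prop:eval}(a) give $Q_{\nu_i}(\theta)\le C\Psi+C_qM^2\delta_i^2$. With
$F=C\sqrt\Psi+2\eps\sqrt V$, Proposition~\ref{prop:pass} becomes
\[
E_i\le\frac{\delta_i}{2\delta_{i-1}}E_{i-1}+C_qM\delta_i+F .
\]
Since $\|\theta\|_2\le\|\theta\|_G\le\|\theta\|_1\le M$, we have
$N(\theta)^2\le\omega M^2$ and $E_0\le\sqrt8M$. By induction,
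$E_i\le(\sqrt8\vee2C_q)M\delta_i+2F$. We conclude with Lemma~\ref{lem:noise} and
$\eps^2\le\Psi$.

\subsubsection{Construction of the layers}
By Theorem~\ref{th:lower}(i), only the term $c_qM^2b^{e_L}$ has to be obtained in
part (ii).

Suppose first that $3^{1/q}b^{(1-q)^L}>1/32$, which is the case for $q=1$. Then
$b^{e_L}\le C_qb^{(2-q)/q}$. We use the second design of
Section~\ref{sec:kernel}, where $g\le5/b$ and $g+2\le p$. The remaining columns
are taken orthonormal, except for two columns of task $1$ whose scalar product is
$b$. Then $\gT=0$, $\gG=b$, and every estimator has maximal risk at least
$c_qM^2b^{(2-q)/q}$.

From now on, $3^{1/q}b^{(1-q)^L}\le1/32$. Define
\[
s_0=1,\qquad s_i=\lceil2b^{-q}s_{i-1}^{1-q}\rceil,\qquad y_i=bs_i,\qquad
\kappa_i=\sqrt{y_{i-1}y_i}.
\]
Then $2y_{i-1}^{1-q}\le y_i\le3y_{i-1}^{1-q}$. By induction,
$y_i\le3^{1/q}b^{(1-q)^i}\le1/32$ for $i\le L$. Hence $y_i\ge2y_{i-1}$, and
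\begin{equation}\label{small}
\sum_{i=1}^L\kappa_i\le\sum_{i=0}^Ly_i\le\frac1{16}.
\end{equation}
Let $A_0,\dots,A_L$ be disjoint subsets of $\{(j,1):j\le p\}$ with $|A_i|=s_i$,
and let $\eta\in\{-1,1\}$. Put $u_i=\one_{A_i}/\sqrt{s_i}$ for $i<L$ and
$u_L=\eta\one_{A_L}/\sqrt{s_L}$. Define
\[
\Gamma^{(i)}=I-\sum_{r=1}^i\kappa_r\,(u_{r-1}u_r^t+u_ru_{r-1}^t),\qquad
\Gamma=\Gamma^{(L)} .
\]
By \eqref{small}, $\|\Gamma-I\|_{op}\le1/16$, so $\Gamma$ is a Gram matrix. Its
diagonal entries equal one. Its other nonzero entries equal $\pm b$ and lie
within task $1$. Thus $\gT=0$ and $\gG=b$.

\subsubsection{Construction of the parameter}
Put $\kappa_{L+1}=r_{L+1}=0$ and $r_i=\kappa_i/(1-\kappa_{i+1}r_{i+1})$ for
$i=L,\dots,1$. A backward induction gives $\kappa_i\le r_i\le2\kappa_i$. Define
positive numbers $x_0,\dots,x_L$ by
\[
x_i=r_ix_{i-1},\qquad x_L^2=2^{-2/q}M^2s_L^{1-2/q},
\]
and let $\theta=\sum_{i=0}^Lx_iu_i$. For $i\ge1$, the coefficient of $u_i$ in
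$\Gamma\theta$ is $x_{i-1}[r_i(1-\kappa_{i+1}r_{i+1})-\kappa_i]=0$. Therefore
\begin{equation}\label{mean}
\Gamma\theta=(x_0-\kappa_1x_1)\,u_0 .
\end{equation}
Layer $i$ contributes $\mu_i=x_i^qs_i^{1-q/2}$ to $\sum_j\|\theta_{\G_j}\|_1^q$. We
have $\mu_L=M^q/2$ and
\[
\mu_i/\mu_{i-1}\ge\kappa_i^q\,(s_i/s_{i-1})^{1-q/2}=b^qs_is_{i-1}^{q-1}\ge2 .
\]
Hence $\theta\in\Theta(q,M)$. The bound on $y_L$ gives
\begin{equation}\label{xL}
x_L^2=2^{-2/q}M^2(b/y_L)^{(2-q)/q}\ge c_qM^2b^{e_L}.
\end{equation}

\subsubsection{End of the proof}
Draw $(A_0,\dots,A_L,\eta)$ uniformly at random. We modify the run of the
procedure in two steps.

First, we replace $\zeta$ in \eqref{R} by an $\mathcal N(0,I)$ vector $\zeta'$
independent of everything else. Let $\lambda_\ell$ be the eigenvalues of
$\Gamma-I$. The Kullback divergence of $\mathcal N(0,\Gamma)$ from
$\mathcal N(0,I)$ is
\[
\tfrac12\sum_\ell\big(\lambda_\ell-\log(1+\lambda_\ell)\big)
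\le\tfrac12\sum_\ell\lambda_\ell^2=\sum_{i=1}^L\kappa_i^2\le\frac1{256}.
\]
By Pinsker's inequality, the probability of any event changes by at most $1/16$.
By \eqref{mean}, the new vector $R$ is a function of $A_0$ and $\zeta'$.

Second, we consider a fictitious run. The request $J_i$ is answered from
$\Gamma^{(i)}$ for $i<L$, and the request $J_L$ from $\Gamma^{(L-1)}$. In this run,
$J_i$ is a function of $A_0,\dots,A_{i-1}$, of $\zeta'$ and of the internal
randomness. Conditionally on these, a given group meets $A_i\cup\dots\cup A_L$ with
probability at most $(s_0+\dots+s_L)/p\le1/(16bp)$. Let $\mathcal E$ be the event
that, for some $i\le L$, a group of $J_i$ meets $A_i\cup\dots\cup A_L$. Then
$P(\mathcal E)\le KL/(16bp)\le1/16$.

The columns of $\Gamma$ and $\Gamma^{(i)}$ agree outside $A_i\cup\dots\cup A_L$. The
principal submatrices of $\Gamma$ and $\Gamma^{(L-1)}$ that avoid $A_L$ agree as
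well. Outside $\mathcal E$ all the fictitious answers are thus correct, and the
second modification does not change the output.

The fictitious output does not depend on $\eta$. Given the sets $A_i$, the two
possible values of $\theta$ are at distance $2x_L$. The fictitious error is
therefore at least $x_L$ with probability at least $1/2$. For the true run, we get
\[
P\big(\|\hat\theta-\theta\|_2\ge x_L\big)\ge\tfrac12-\tfrac1{16}-\tfrac1{16}=\tfrac38 .
\]
Some choice of $(A_0,\dots,A_L,\eta)$ thus gives a risk of at least $3x_L^2/8$, and
\eqref{xL} completes the proof. \qed

\section{Appendix}
On $[0,d]$ the function $H(\cdot,d)$ increases, while $H(s,d)/s$ decreases and is
at least one. Consequently $\pen$, like $\tau$, is monotone and subadditive under
unions, and $\pen(S)\ge|S|$.

\subsection{Proof of Lemma \ref{lem:coh}}
Separating the pairs of indices according to whether their tasks differ, we get
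\[
|u^t(\Gamma-I)v|\le\gT\|u\|_1\|v\|_1
+\gG\sum_{j,j'}\sum_{t\le t_j\wedge t_{j'}}|u_{(j,t)}v_{(j',t)}|
\le\gT\|u\|_1\|v\|_1+\gG\|u\|_G\|v\|_G .
\]
By the Cauchy--Schwarz inequality, this is at most $N(u)N(v)$. If $u$ is supported
on $S$, then $\|u\|_1^2\le|S|\,\|u\|_2^2$ and $\|u\|_G^2\le n_G(S)\|u\|_2^2$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
Let $\lambda$ be the $m$-th largest $|\theta_\ell|$. We may assume that
$\lambda>0$. Put $h_\ell=|\theta_\ell|\wedge\lambda$, so that
$\|h\|_1\ge m\lambda$. The vector $x=mh/\|h\|_1$ has entries in $[0,1]$ that add up
to $m$.

Any $r$ of the numbers $\|x_{\G_j}\|_1$ add up to at most
$m\wedge(t_1+\dots+t_r)=\sum_{j\le r}|I_m\cap\G_j|$. These numbers are therefore
majorized by the nonincreasing sequence $(|I_m\cap\G_j|)_j$, which has the same
total. Karamata's inequality for the concave function $y\mapsto y^q$ gives
\[
\varphi(m)^q\le\sum_j\|x_{\G_j}\|_1^q\le(mM/\|h\|_1)^q .
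\]
Thus $m\lambda\le\|h\|_1\le mM/\varphi(m)$. It remains to note that
$\|\theta_{S^c}\|_1\le\|h\|_1$ and $\|\theta_{S^c}\|_2^2\le\lambda\|h\|_1$. \qed

\subsection{Proof of Proposition \ref{prop:approx}}
We intersect three sets, one for the noise and one for each coherence index.

\emph{The noise.} If $v\in\R^d$ and $\|v\|_r\le x$, there is a set $A$ such that
\begin{equation}\label{one}
\eps^2H(|A|,d)+\|v_{A^c}\|_2^2\le2\rho_r(x,d).
\end{equation}
Indeed, let $s$ be the largest integer in $\{1,\dots,d\}$ with
$\eps^2H(s,d)\le x^2s^{1-2/r}$, or $s=0$ if there is none. Let $A$ index the $s$
largest $|v_i|$. The first term of \eqref{one} is at most $\rho_r(x,d)$. The second
vanishes if $s=d$. If $s<d$, the entries outside $A$ are bounded by
$x(s+1)^{-1/r}$, so $\|v_{A^c}\|_2^2\le x^2(s+1)^{1-2/r}$. This is at most
$\rho_r(x,d)$ by the maximality of $s$.

Apply \eqref{one} to $(\|\theta_{\G_j}\|_2)_j$ with $r=q$ and $x=M$, which gives a
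set $J$ of groups. Apply it to each $\theta_{\G_j}$ with $r=1$ and
$x=\|\theta_{\G_j}\|_1$, which gives sets $A_j\subset\G_j$. Then
$S_1=\bigcup_{j\in J}A_j$ satisfies
\[
\eps^2\pen(S_1)+\|\theta_{S_1^c}\|_2^2\le2\Psi .
\]

\emph{The coherence indices.} Put $m=\lceil\nu/(2\gT)\rceil$,
$g=\lceil\nu/(2\gG)\rceil$ and $D=M^2\Delta(2\gT/\nu,2\gG/\nu)$. Let $S_2$ index the
$(m-1)\wedge k$ largest $|\theta_\ell|$. Let $S_3$ be the union of the
$(g-1)\wedge p$ groups with the largest $\|\theta_{\G_j}\|_2$. Then
$\gT|S_2|\le\nu/2$ and $\gG n_G(S_3)\le\nu/2$, so $U=S_2\cap S_3$ has
$\tau(U)\le\nu$.

If $m>k$, the set $S_2^c$ is empty. Otherwise $m\gT\le17\nu$, and we apply
Lemma~\ref{lem:tail}. We treat $S_3$ in the same way, applying the lemma to
$(\|\theta_{\G_j}\|_2)_j$ with singleton groups. This gives
\[
\|\theta_{S_2^c}\|_2^2\le D,\quad \|\theta_{S_3^c}\|_2^2\le D,\quad
\gT\|\theta_{S_2^c}\|_1^2\le17\nu D,\quad \gG\|\theta_{S_3^c}\|_G^2\le17\nu D .
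\]
Since $U^c=S_2^c\cup(S_2\setminus S_3)=S_3^c\cup(S_3\setminus S_2)$, we have
\[
\|\theta_{U^c}\|_1\le\|\theta_{S_2^c}\|_1+|S_2|^{1/2}\|\theta_{S_3^c}\|_2,\qquad
\|\theta_{U^c}\|_G\le\|\theta_{S_3^c}\|_G+n_G(S_3)^{1/2}\|\theta_{S_2^c}\|_2 .
\]
Hence $\|\theta_{U^c}\|_2^2\le2D$ and $N(\theta_{U^c})^2\le70\nu D$.

\emph{Conclusion.} The set $S=S_1\cap U$ satisfies $\tau(S)\le\nu$ and
$\eps^2\pen(S)+\|\theta_{S^c}\|_2^2\le2\Psi+2D$. Moreover
$\theta_{S^c}=\theta_{U\setminus S_1}+\theta_{U^c}$, and
$N(\theta_{U\setminus S_1})^2\le2\nu\Psi$ by Lemma~\ref{lem:coh}. Thus
$\nu^{-1}N(\theta_{S^c})^2\le4\Psi+140D$, and $Q_\nu(\theta)\le6\Psi+142D$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
The empty set shows that $V\ge0$. If $\tau(S)\le1$, the covariance matrix of
$\zeta_S$ has norm at most $2$ by Lemma~\ref{lem:coh}. Hence
$E\exp(\|\zeta_S\|_2^2/8)\le2^{|S|/2}\le e^{\pen(S)/2}$.

Since $\binom ds\le e^{H(s,d)}$, we have
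$\sum_{s=1}^d\binom dse^{-2H(s,d)}\le\sum_{s\ge1}e^{-s}<1$. We sum first over the
nonempty subsets of each group met by $S$, and then over the set of these groups:
\[
Ee^{V/8}\le\sum_Se^{-2\pen(S)}\le\sum_{g=0}^p\binom pge^{-2H(g,p)}\le2 .
\]
By Jensen's inequality, $EV\le8\log2\le6$. \qed

\subsection{Proof of Proposition \ref{prop:pass}}
Write $\nu=\nu_i$ and $\hat S=\hat S_i$, and let $S$ attain the minimum in
$Q_\nu(\theta)$. The vector $d=\hat\theta^i-\theta_S$ is supported on
$U=S\cup\hat S$, and $\tau(U)\le2\nu\le1$. By the definition of $\hat S$,
\[
\|z-\hat\theta^i\|_2^2+40\eps^2\pen(\hat S)\le\|z_{S^c}\|_2^2+40\eps^2\pen(S)
\le\|z-\theta_S\|_2^2+40\eps^2\pen(S).
\]
Expanding the squares, we get
\begin{equation}\label{basic}
\|d\|_2^2\le2\langle z-\theta_S,d\rangle+40\eps^2\big(\pen(S)-\pen(\hat S)\big).
\end{equation}
By \eqref{R}, we have
$z-\theta_S=\theta_{S^c}-(\Gamma-I)(\hat\theta^{i-1}-\theta)+\eps\zeta$. By
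Lemma~\ref{lem:coh}, the scalar product of the first two terms with $d$ is at most
$A\|d\|_2$, where
\[
A=\|\theta_{S^c}\|_2+\sqrt{2\nu}\,N(\hat\theta^{i-1}-\theta)
\le\sqrt{Q_\nu(\theta)}+2\sqrt{\nu_i\nu_{i-1}}\,E_{i-1}.
\]
For the third term, the definition of $V$ and the subadditivity of $\pen$ give
\[
2\eps\langle\zeta,d\rangle\le\tfrac12\|d\|_2^2+2\eps^2\|\zeta_U\|_2^2
\le\tfrac12\|d\|_2^2+40\eps^2\big(\pen(S)+\pen(\hat S)\big)+2\eps^2V .
\]
The term $\pen(\hat S)$ cancels in \eqref{basic}, and we obtain
$\|d\|_2^2\le4A\|d\|_2+160\eps^2\pen(S)+4\eps^2V$. Hence
\[
\|d\|_2\le4A+13\sqrt{Q_\nu(\theta)}+2\eps\sqrt V .
\]
Finally,
$E_i\le\|d\|_{[\nu]}+\|\theta_{S^c}\|_{[\nu]}\le\|d\|_2+\sqrt{Q_\nu(\theta)}$. \qed

\subsection{Proof of Lemma \ref{lem:spike}}
Fix $i$, condition on the other blocks, and subtract their contribution from
$v_n^{-1/2}Y$. Under each of the $D=2|B_i|$ possible values $w$ of $\theta_{B_i}$,
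the result has law $P_w=\mathcal N(\tilde Xw,\eps^2I)$. The columns of $\tilde X$
have unit norm, so $\int(dP_w/dP_0)^2\,dP_0=e^{h_i^2/\eps^2}\le D^{1/2}$.

The values $w$ are at mutual distance at least $\sqrt2|h_i|$. The events
$\Omega_w=\{\|\hat\theta_{B_i}-w\|_2^2<h_i^2/2\}$ are therefore disjoint. Two
applications of the Cauchy--Schwarz inequality give
\[
\frac1D\sum_wP_w(\Omega_w)\le D^{-3/4}\sum_wP_0(\Omega_w)^{1/2}\le D^{-1/4}\le2^{-1/4}.
\]
Thus $E\|(\hat\theta-\theta)_{B_i}\|_2^2\ge(1-2^{-1/4})h_i^2/2\ge h_i^2/13$. We
conclude by summing over $i$. \qed

\subsection{Proof of Proposition \ref{prop:eval}}
(a) The inequality $\min\{A,B\}\le A^{q/2}B^{1-q/2}$ gives
$\rho_q(M,p)\le M^q(\eps^2\log ep)^{1-q/2}$ and
\begin{equation}\label{rho1}
\rho_1(x,t)\le x^q\eps^{2-q}\max_{1\le s\le t}s^{1-q}\big(\log(et/s)\big)^{1-q/2}.
\end{equation}
The maximum is at most $C_qt^{1-q}$ if $q<1$, and equals $\sqrt{\log et}$ if $q=1$.
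As $(t^*)^{1-q}=(t_q^*)^{1-q/2}$, the bound on $\Psi$ follows.

Next, $\varphi(m)\ge m$ and $\varphi(m)^q\ge m(t^*)^{q-1}$. Hence
$m/\varphi(m)^2\le\min\{1/m,(t_q^*/m)^{(2-q)/q}\}$. The bound on $\Delta$ follows,
because $1/m\le a$ and $1/g\le b$.

(c) We always have $\rho_1(x,t)\le\eps^2t$, with equality for $x=\eps t$. The choice
$x_j=\eps t_j\one_{\{j\le J\}}$ gives the lower bound, which also holds for $q=1$.
For the upper bound, the first $J$ groups contribute at most
$\eps^2\sum_{j\le J}t_j$. If $J<p$, then $M^q\le2\sum_{j\le J}(\eps t_j)^q$. By
\eqref{rho1}, the other groups then contribute at most
\[
C_qM^q\eps^{2-q}t_{J+1}^{1-q}\le2C_q\eps^2\sum_{j\le J}t_j .
\]

(b) The integer $s=\lfloor(M/(\eps\sqrt{\log ep}))^q\rfloor$ lies in $[1,\sqrt p]$.
It satisfies $M^2s^{1-2/q}\ge s\eps^2\log ep$ and $H(s,p)\ge\frac12s\log ep$. Hence
$\rho_q(M,p)\ge\frac14M^q(\eps^2\log ep)^{1-q/2}$. Also $\log ek\le C_q\log ep$,
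because $T\le p^{1/(2q)}$. In (c) we have $J=\lfloor(M/(\eps T))^q\rfloor$, so the
second summand of $\Psi$ is at least $\frac12M^q\eps^{2-q}T^{1-q}$.

For $\Delta$, if $b\in[1/p,1]$ then $g\le p\wedge(2/b)$, and if $a\in[1/k,1]$ then
$m\le k\wedge(2/a)$. When $m\le T$, we have $m/\varphi(m)^2=1/m$. When $m>T$, we
have $\varphi(m)^q\le(2m/T)T^q$, so that
$m/\varphi(m)^2\ge2^{-2/q}(t_q^*/m)^{(2-q)/q}$. This reverses the second
inequality of (a). \qed

\begin{thebibliography}{99}\small
\bibitem[Abramovich and Grinshtein(2013)]{AG} Abramovich, F. and Grinshtein, V.
(2013). Estimation of a sparse group of sparse vectors. \emph{Biometrika} 100.
\bibitem[Baldassarre et al.(2016)]{BBCKS} Baldassarre, L., Bhan, N., Cevher, V.,
Kyrillidis, A. and Satpathi, S. (2016). Group-sparse model selection: hardness
and relaxations. \emph{IEEE Trans. Inform. Theory} 62.
\bibitem[Baraniuk et al.(2010)]{BCDH} Baraniuk, R., Cevher, V., Duarte, M. and
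Hegde, C. (2010). Model-based compressive sensing. \emph{IEEE Trans. Inform.
Theory} 56.
\bibitem[Birg\'e and Massart(2001)]{BM} Birg\'e, L. and Massart, P. (2001).
Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.
\bibitem[Blumensath and Davies(2009)]{BD} Blumensath, T. and Davies, M. (2009).
Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon.
Anal.} 27.
\bibitem[Cai et al.(2022)]{CZZ} Cai, T., Zhang, A. and Zhou, Y. (2022). Sparse
group Lasso: optimal sample complexity, convergence rate, and statistical
inference. \emph{IEEE Trans. Inform. Theory} 68.
\bibitem[Cand\`es and Davenport(2013)]{CD} Cand\`es, E. and Davenport, M. (2013).
How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.} 34.
\bibitem[Cand\`es et al.(2006)]{CRT} Cand\`es, E., Romberg, J. and Tao, T.
(2006). Stable signal recovery from incomplete and inaccurate measurements.
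\emph{Comm. Pure Appl. Math.} 59.
\bibitem[Donoho and Johnstone(1994)]{DJ} Donoho, D. and Johnstone, I. (1994).
Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related
Fields} 99.
\bibitem[Edmunds and Netrusov(2014)]{EN} Edmunds, D. and Netrusov, Y. (2014).
Sch\"utt's theorem for vector-valued sequence spaces. \emph{J. Approx. Theory}.
arXiv:1309.7885.
\bibitem[Eldar et al.(2010)]{EKB} Eldar, Y., Kuppinger, P. and B\"olcskei, H.
(2010). Block-sparse signals: uncertainty relations and efficient recovery.
\emph{IEEE Trans. Signal Process.} 58.
\bibitem[Eldar and Mishali(2009)]{EM} Eldar, Y. and Mishali, M. (2009). Robust
recovery of signals from a structured union of subspaces. \emph{IEEE Trans.
Inform. Theory} 55.
\bibitem[Li et al.(2022)]{LZY} Li, Z., Zhang, Y. and Yin, J. (2022). Minimax
rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls.
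arXiv:2207.11888.
\bibitem[Li et al.(2023)]{LZYslope} Li, Z., Zhang, Y. and Yin, J. (2023). Sharp
minimax optimality of LASSO and SLOPE under double sparsity assumption.
arXiv:2308.09548.
\bibitem[Lounici et al.(2011)]{LPGT} Lounici, K., Pontil, M., van de Geer, S. and
Tsybakov, A. (2011). Oracle inequalities and optimal inference under group
sparsity. \emph{Ann. Statist.} 39.
\bibitem[Maleki(2009)]{Mal} Maleki, A. (2009). Coherence analysis of iterative
thresholding algorithms. arXiv:0904.1193.
\bibitem[Mayer and Ullrich(2019)]{MU} Mayer, S. and Ullrich, T. (2019). Entropy
numbers of finite dimensional mixed-norm balls and function space embeddings
with small mixed smoothness. arXiv:1904.04619.
\bibitem[Mougeot et al.(2013)]{MPT} Mougeot, M., Picard, D. and Tribouley, K.
(2013). Grouping strategies and thresholding for high dimensional linear models.
\emph{J. Statist. Plann. Inference} 143. Statements are quoted from the arXiv
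version of July 2012.
\bibitem[Ndaoud(2020)]{Nda} Ndaoud, M. (2020). Scaled minimax optimality in
high-dimensional linear regression: a non-convex algorithmic regularization
approach. Preprint.
\bibitem[Nesterov(2004)]{Nes} Nesterov, Y. (2004). \emph{Introductory Lectures on
Convex Optimization}. Kluwer.
\bibitem[Raskutti et al.(2011)]{RWY} Raskutti, G., Wainwright, M. and Yu, B.
(2011). Minimax rates of estimation for high-dimensional linear regression over
$\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem[Woodworth and Srebro(2016)]{WS} Woodworth, B. and Srebro, N. (2016).
Tight complexity bounds for optimizing composite objectives. \emph{Adv. Neural
Inf. Process. Syst.} 29.
\bibitem[Yuan and Lin(2006)]{YL} Yuan, M. and Lin, Y. (2006). Model selection and
estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B} 68.
\bibitem[Zhang et al.(2023)]{ZLLY} Zhang, Y., Li, Z., Liu, S. and Yin, J. (2023).
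A minimax optimal approach to high-dimensional double sparse linear regression.
arXiv:2305.04182.
\end{thebibliography}
\end{document}
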